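# An incomplete Montel (LF)-space and the completeness of locally complete nuclear (LF)-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an (LF)-space which is a Montel space and a Schwartz space but is not complete. Its steps are separable Fréchet spaces with Hilbertian seminorms. In the opposite direction, we prove that a locally complete (LF)-space is the inductive limit of a sequence of Fréchet–Schwartz spaces if and only if its diametral dimension contains an unbounded sequence. By a theorem of Wengenroth, such a space is complete. In particular, every locally complete nuclear (LF)-space is complete, with no assumption on its steps. Thus Grothendieck's completeness problem has a positive answer for nuclear (LF)-spaces and a negative answer for Schwartz (LF)-spaces. Ekeland's variational principle, in Qiu's form, characterizes completeness in the first class but not in the second.

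*Keywords:* (LF)-spaces; Local completeness; Montel spaces; Nuclear spaces; Diametral dimension; Ekeland's variational principle

## 1. Introduction

Let $E_1\subset E_2\subset\cdots$ be Fréchet spaces with continuous inclusions, and give their union $E$ the finest locally convex topology for which all the maps $E_n\to E$ are continuous. When this topology is Hausdorff, $E=\operatorname{ind}E_n$ is called an (LF)-space with steps $E_n$. If the steps are Banach spaces, it is an (LB)-space. We do not assume that the limit is strict.

Improving results of Hamel [2], Qiu [1] proved that the drop theorem, Ekeland's variational principle and Phelps' lemma hold in every locally complete locally convex space. He stressed that local completeness lies at the bottom of a scale which passes through sequential completeness and quasi-completeness and ends with completeness. For metric spaces, Ekeland's principle forces completeness [3]. One may therefore ask in which locally convex spaces it still does so, that is, where this scale collapses.

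For (LF)-spaces this leads to an old problem. Grothendieck [4, Chapter II, p. 137, Question 9] asked whether every quasi-complete (LF)-space is complete. The same question for locally complete (LF)-spaces is also attributed to him; see [5, p. 78], and [6] for the history. The main positive result is the following.

**Theorem 1.1** (Wengenroth [7, Theorem 3.3]). *A locally complete (LF)-space whose steps are Montel spaces is complete.*

The general questions were recently answered in the negative. Locally complete (LB)-spaces which are not sequentially complete were constructed in [8] and by Neyt [9], and Grothendieck's original question was settled as follows.

**Theorem 1.2** [10]. *There is an (LF)-space with separable steps which is quasi-complete but not complete.*

The hypothesis of Theorem 1.1 concerns a representation of $E$. Neither theorem says what happens when compactness is assumed of $E$ itself, that is, when $E$ is a Montel, Schwartz or nuclear space. We decide all three cases.

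**Theorem 1.3.** *There is an (LF)-space which is a Montel space and a Schwartz space, but is not complete. Its steps are separable Fréchet spaces whose topologies are defined by Hilbertian seminorms.*

Montel spaces are reflexive and quasi-complete, so Theorem 1.3 strengthens Theorem 1.2. Incomplete Montel spaces go back to Kōmura [11] and Amemiya and Kōmura [12]. To our knowledge, no example among (LF)-spaces was known.

A space $E$ is a Schwartz space exactly when its diametral dimension $\Delta(E)$ contains all bounded sequences (see Section 2). The next theorem shows that one further sequence in $\Delta(E)$ excludes an example as in Theorem 1.3.

**Theorem 1.4.** *For a locally complete (LF)-space $E$, the following are equivalent*:

(i) *$\Delta(E)$ contains an unbounded sequence*;

(ii) *$E$ can be written as an (LF)-space with Fréchet–Schwartz steps.*

*These conditions imply that $E$ is complete. In particular, every locally complete nuclear (LF)-space is complete.*

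The main point here is the implication (i) $\Rightarrow$ (ii). Completeness then follows from Theorem 1.1.

Section 2 collects the facts on local completeness and diametral dimension that we need. Section 3 contains the proof of Theorem 1.4. In Section 4 we construct the space of Theorem 1.3, without using the examples of [8–10], and we describe its strong dual. In Section 5 we return to Ekeland's principle.

## 2. Local completeness and diametral dimension

All vector spaces are real, all locally convex spaces are Hausdorff, and $\mathbb N=\{1,2,\dots\}$. We write $\operatorname{cs}(X)$ for the set of continuous seminorms on $X$. A disc is a bounded absolutely convex set $B$, and $X_B$ is its linear span, normed by the Minkowski functional $p_B$. The space $X$ is locally complete if $X_B$ is a Banach space for every closed disc $B$; see [13, Chapter 5]. In that case $\sum_k2^{-k}w_k$ converges for every bounded sequence $(w_k)$.

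Let $E=\operatorname{ind}E_n$ be an (LF)-space. It is barrelled, and a seminorm on $E$ is continuous if and only if it is continuous on each step. If $V_n$ is an absolutely convex 0-neighborhood in $E_n$ for each $n$, then
$$\sum_nV_n:=\bigcup_m(V_1+\dots+V_m)$$
is a 0-neighborhood in $E$. The space $E$ is called regular if every bounded subset is contained and bounded in a step. For any choice of steps, this is equivalent to local completeness; see [5, p. 77].

Let $p$ be a seminorm on $X$. A set $A\subset X$ is $p$-precompact if, for each $\varepsilon>0$, it is covered by finitely many $p$-balls of radius $\varepsilon$. The space $X$ is a Schwartz space if each $p\in\operatorname{cs}(X)$ admits a $p$-precompact 0-neighborhood. It is a Montel space if it is barrelled and its bounded sets are relatively compact. Fréchet–Schwartz spaces are Montel spaces, and their class is stable under countable products, closed subspaces and Hausdorff quotients [14].

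**Definition 2.1** (See [14, 15]). For $r=0,1,2,\dots$, put
$$\delta_r(A,p):=\inf_{L}\ \sup_{x\in A}\ \inf_{w\in L}p(x-w),$$
where $L$ runs over the subspaces of $X$ of dimension at most $r$. The diametral dimension $\Delta(X)$ is the set of scalar sequences $(\lambda_r)$ such that, for each $p\in\operatorname{cs}(X)$, there is a $p$-bounded 0-neighborhood $V$ with $\lambda_r\delta_r(V,p)\to0$.

A $p$-bounded set $A$ is $p$-precompact if and only if $\delta_r(A,p)\to0$. Hence $X$ is a Schwartz space if and only if $\ell^\infty\subset\Delta(X)$. If $X$ is nuclear, then $(r+1)_{r\ge0}\in\Delta(X)$; see [15, Chapter 9]. This is the only fact about nuclear spaces that we use.

**Lemma 2.1.** *Let $\mathcal P$ be a nonempty upward directed family of seminorms on $X$, let $A\subset X$, and let $(\lambda_r)$ be unbounded. Assume that, for some $C>0$,*
$$\sup_{x\in A}p(x)\le C\quad\text{and}\quad\sup_r|\lambda_r|\,\delta_r(A,p)\le C\qquad\text{for all }p\in\mathcal P.$$
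*Then $A$ is precompact for the seminorm $p^*:=\sup\mathcal P$ on the span of $A$.*

**Proof.** Given $\varepsilon>0$, choose $r$ with $C<|\lambda_r|\varepsilon$. Suppose that $x_1,\dots,x_m\in A$ satisfy $p^*(x_s-x_t)>4\varepsilon$ for $s\ne t$. Since $\mathcal P$ is directed, these inequalities hold for a single $p\in\mathcal P$ in place of $p^*$.

As $\delta_r(A,p)<\varepsilon$, there are a subspace $L$ of dimension at most $r$ and points $w_s\in L$ with $p(x_s-w_s)<\varepsilon$. In the normed space $L/(L\cap\ker p)$, the balls of radius $\varepsilon$ about the $w_s$ are disjoint and lie in the ball of radius $C+2\varepsilon$ about $0$. Comparing volumes gives $m\le(2+C/\varepsilon)^r$. So there is a finite maximal family $x_1,\dots,x_m$ of this kind, and the closed $p^*$-balls of radius $4\varepsilon$ about its points cover $A$. □

## 3. Completeness of locally complete nuclear (LF)-spaces

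In this section $E=\operatorname{ind}E_n$ is an (LF)-space, $(\|\cdot\|_{n,M})_{M\in\mathbb N}$ is an increasing sequence of seminorms defining the topology of $E_n$, and
$$U_{n,M}:=\{x\in E_n:\|x\|_{n,M}\le1\}.$$
The proof of the first lemma uses a diagonal argument over $\mathbb N^{\mathbb N}$ of the kind developed by Cascales and Orihuela [16] and by Cascales, Kąkol and Saxon [17].

**Lemma 3.1.** *Let $\Phi:\operatorname{cs}(E)\to\mathbb N$ satisfy $\Phi(p)\le\Phi(q)$ whenever $p\le q$. Then $\operatorname{cs}(E)$ is the union of countably many upward directed families, on each of which $\Phi$ is bounded.*

**Proof.** For a finite sequence $\sigma=(\sigma_1,\dots,\sigma_m)$ of positive integers, put
$$\mathcal P_\sigma:=\{p\in\operatorname{cs}(E):\ p\le\sigma_n\|\cdot\|_{n,\sigma_n}\text{ on }E_n\text{ for }n=1,\dots,m\}.$$
There are countably many such families, and each is stable under finite maxima. Given $p\in\operatorname{cs}(E)$, choose $\alpha\in\mathbb N^{\mathbb N}$ such that $p\in\mathcal P_{\alpha|m}$ for every initial segment $\alpha|m$. It suffices to show that $\Phi$ is bounded on some $\mathcal P_{\alpha|m}$.

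If not, choose $p_m\in\mathcal P_{\alpha|m}$ with $\Phi(p_m)>m$, and put $q:=\sup_mp_m$. On $E_n$, all the $p_m$ with $m\ge n$ are dominated by $\alpha(n)\|\cdot\|_{n,\alpha(n)}$. Hence $q$ is finite and continuous on every step, so $q\in\operatorname{cs}(E)$. But then $\Phi(q)>m$ for all $m$, a contradiction. □

The second lemma is a standard description of precompact seminorms (compare [14]). We include its proof.

**Lemma 3.2.** *Let $(p_k)$ be a sequence of seminorms on a locally convex space $X$, and assume that each $p_k$ admits a $p_k$-precompact 0-neighborhood. Then there are a Fréchet–Schwartz space $H$, a continuous linear map $T:X\to H$ and seminorms $q_k\in\operatorname{cs}(H)$ with $p_k\le q_k\circ T$ for all $k$.*

**Proof.** By taking a countable product, we reduce to one seminorm $p$. Let $U$ be an absolutely convex $p$-precompact 0-neighborhood. By Schauder's theorem, $\{f\in X':|f|\le p\}$ is compact in the Banach space $X'_{U^\circ}$. It therefore lies in the closed absolutely convex hull of a sequence $(\varepsilon_kf_k)$, where $f_k\in U^\circ$, $\varepsilon_k>0$ and $\varepsilon_k\to0$. By the Hahn–Banach theorem,
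$$p(x)\le\sup_k\varepsilon_k|f_k(x)|.$$
Let $H$ be the space of sequences $(t_k)$ for which all the norms $\sup_k\varepsilon_k^{1/m}|t_k|$, $m\in\mathbb N$, are finite. It is a Fréchet–Schwartz space, since $\varepsilon_k^{1/m}/\varepsilon_k^{1/(m+1)}\to0$ as $k\to\infty$. The map $Tx:=(f_k(x))_k$ has the required properties. □

**Proof of Theorem 1.4.** (i) $\Rightarrow$ (ii). Let $(\lambda_r)\in\Delta(E)$ be unbounded, and fix $n$. For $p\in\operatorname{cs}(E)$, consider the conditions
$$\sup_{x\in U_{n,M}}p(x)\le M,\qquad\sup_r|\lambda_r|\,\delta_r(U_{n,M},p)\le M.\tag{1}$$
They persist when $M$ increases or $p$ decreases. They hold for large $M$, because every 0-neighborhood of $E$ absorbs some $U_{n,M}$. Let $\Phi(p)$ be the least $M$ satisfying (1).

By Lemma 3.1, $\operatorname{cs}(E)=\bigcup_k\mathcal P_k$, where $\mathcal P_k$ is directed and (1) holds on $\mathcal P_k$ with a fixed $M=M_k$. Thus $p_k:=\sup\mathcal P_k$ is a finite seminorm on $E_n$. By Lemma 2.1, $U_{n,M_k}$ is $p_k$-precompact.

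Take $T:E_n\to H$ from Lemma 3.2. Every $p\in\operatorname{cs}(E)$ is dominated on $E_n$ by some $p_k$. Hence $T$ is injective and $T^{-1}:T(E_n)\to E$ is continuous. Let $G_n$ be the closure of $T(E_n)$ in $H$, and extend $T^{-1}$ to a continuous linear map $R_n$ from $G_n$ into the completion of $E$. Since $H$ is metrizable, each point of $G_n$ has the form $\sum_k2^{-k}w_k$ with a null sequence $(w_k)$ in $T(E_n)$. The local completeness of $E$ now gives $R_n(G_n)\subset E$.

Put $\widetilde E_n:=R_1(G_1)+\dots+R_n(G_n)$, with the quotient topology from $G_1\times\dots\times G_n$. These are Fréchet–Schwartz spaces, and the inclusions
$$E_n\subset\widetilde E_n\subset\widetilde E_{n+1}\subset E$$
are continuous. Therefore $E=\operatorname{ind}\widetilde E_n$.

(ii) $\Rightarrow$ (i). We may assume that $U_{n,M+1}$ is $\|\cdot\|_{n,M}$-precompact for all $n$ and $M$. Countably many null sequences are dominated, up to constants, by one positive null sequence. So there are $\omega_r>0$ with $\omega_r\to0$, and constants $C_{n,M}>0$, such that
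$$\delta_{\lfloor r/2^n\rfloor}\big(U_{n,M+1},\|\cdot\|_{n,M}\big)<C_{n,M}\,\omega_r\qquad\text{for all }n,M,r.$$
Given $p\in\operatorname{cs}(E)$, choose $c_n>0$ and $\alpha(n)$ with $p\le c_n\|\cdot\|_{n,\alpha(n)}$ on $E_n$. Put
$$V:=\sum_n\frac{2^{-n}}{c_nC_{n,\alpha(n)}}\,U_{n,\alpha(n)+1}.$$
Approximate the $n$th summand by a subspace of dimension at most $\lfloor r/2^n\rfloor$, and add these subspaces. This gives $\delta_r(V,p)\le\omega_r$ for all $r\ge0$. Hence the unbounded sequence $(\omega_r^{-1/2})$ belongs to $\Delta(E)$.

Finally, (ii) implies completeness by Theorem 1.1, and every nuclear space satisfies (i). □

## 4. An incomplete Montel (LF)-space

We first construct a regular (LF)-space $F$ from two-dimensional blocks. Each block contains three vectors with sum zero, and each of them is annihilated by the seminorms whose indices lie in one of three consecutive intervals. We then attach a sequence space $Y$ to $F$ so that the three vectors add up to a small multiple of a difference of unit vectors of $Y$. This produces a nonconvergent Cauchy filter while preserving regularity.

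Let
$$P:=\{\pi=(i,j,l,\theta):\ i,j,l\in\mathbb N,\ 1<i<j<l,\ \theta\in\{0,1\}\}.$$
When an element $\pi$ is under discussion, the letters $i,j,l,\theta$ denote its entries. We attach to $\pi$ the intervals
$$I_1=[1,i],\qquad I_2=[i,j],\qquad I_3=[j,l].$$
For $n,M\in\mathbb N$ and $I_s=[b,c]$, define
$$a_{n,M}(\pi,s):=\begin{cases}0,&\text{if }M\le c\text{ and }b\le n,\\ b^M,&\text{if }M\le c\text{ and }n<b,\\ l^M,&\text{if }c<M.\end{cases}\tag{2}$$
These weights are nonincreasing in $n$ and nondecreasing in $M$. Every nonzero weight lies in $[1,l^M]$.

Put $D:=\mathbb R^3/\mathbb R(1,1,1)$. For $d=(d_\pi)\in D^P$, let
$$|d_\pi|_{n,M}:=\min_{\xi\in d_\pi}\Big(\sum_{s=1}^3a_{n,M}(\pi,s)^2\xi_s^2\Big)^{1/2},\qquad|d|_{n,M}:=\Big(\sum_{\pi\in P}|d_\pi|_{n,M}^2\Big)^{1/2},$$
and define
$$F_n:=\{d\in D^P:\ |d|_{n,M}<\infty\text{ for all }M\}.$$
For $M>l$, the seminorm on the $\pi$th copy of $D$ is a norm. So the coordinate maps are continuous on $F_n$, and Fatou's lemma shows that $F_n$ is a Fréchet space. Its seminorms are Hilbertian, and its finitely supported elements are dense. The inclusions $F_n\subset F_{n+1}$ are continuous, and $F:=\operatorname{ind}F_n$ is Hausdorff.

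**Lemma 4.1.** *The space $F$ is regular.*

**Proof.** Let $B\subset F$ be bounded. We first show that
$$\text{for every }K\text{ there is }m\ge K\text{ with }\sup_{d\in B}|d|_{m,K}<\infty.\tag{3}$$
If this fails for some $K$, then for each $m\ge K$ there are $d^m\in B$ and a finite set $P_m\subset P$ with $\sum_{\pi\in P_m}|d^m_\pi|_{m,K}^2>m^2$. Put
$$q(d):=\sup_{m\ge K}\Big(\sum_{\pi\in P_m}|d_\pi|_{m,K}^2\Big)^{1/2}.$$
On $F_n$, the terms with $m\ge n$ are dominated by $|d|_{n,K}$, and the other terms involve only finitely many coordinates. Thus $q\in\operatorname{cs}(F)$. Since $q$ is unbounded on $B$, we have a contradiction, and (3) follows.

Call $W=[K,m]$ a *window* if $K$ and $m$ are as in (3), and write $a_W:=a_{m,K}$ and $|\cdot|_W:=|\cdot|_{m,K}$. By (2), $a_W(\pi,s)=0$ exactly when $I_s$ meets $W$.

Choose three disjoint windows $W_1,W_2,W_3$, and then $n$ such that they lie in $[1,n]$. We show that $B$ is contained and bounded in $F_n$. Given $M$, choose three disjoint windows $W_4,W_5,W_6$ in $[M,\infty)$, and then $R$ such that they lie in $[M,R]$.

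Fix $d\in B$ and $\pi\in P$. There are $W\in\{W_1,W_2,W_3\}$ and $W'=[K',m']\in\{W_4,W_5,W_6\}$ which contain neither $i$ nor $j$. Each of them meets at most one of $I_1,I_2,I_3$. Hence some $I_{s_0}$ misses both.

Let $\xi,\eta\in d_\pi$ attain the minima defining $|d_\pi|_W$ and $|d_\pi|_{W'}$, respectively. Then $\eta-\xi=t(1,1,1)$, where
$$|t|\le|\xi_{s_0}|+|\eta_{s_0}|\le|d_\pi|_W+|d_\pi|_{W'}.\tag{4}$$
We claim that, for $s=1,2,3$,
$$a_{n,M}(\pi,s)\,|\eta_s|\le2R^M\big(|d_\pi|_W+|d_\pi|_{W'}\big).\tag{5}$$
Write $I_s=[b,c]$. There are two cases.

*Case 1.* Suppose that $I_s$ misses $W'$. If $c<K'$, then $a_{n,M}(\pi,s)\le l^M\le l^{K'}=a_{W'}(\pi,s)$. If $b>m'$, then $c\ge M$, so $a_{n,M}(\pi,s)\le b^M\le b^{K'}=a_{W'}(\pi,s)$. Either way, the left side of (5) is at most $|d_\pi|_{W'}$.

*Case 2.* Suppose that $I_s$ meets $W'$, so that $c\ge M$ and $b\le R$. If $b\le n$, the left side of (5) is zero. If $b>n$, then $a_{n,M}(\pi,s)=b^M\le R^M$ and $I_s$ misses $W$. Hence $|\eta_s|\le|\xi_s|+|t|\le|d_\pi|_W+|t|$, and (5) follows from (4).

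By (5), $|d_\pi|_{n,M}\le4R^M\sum_{k=1}^6|d_\pi|_{W_k}$ for every $\pi$. Minkowski's inequality gives
$$|d|_{n,M}\le4R^M\sum_{k=1}^6|d|_{W_k},$$
and the right side is bounded on $B$. □

Next let $Y$ be the Fréchet space of all $\mu\in\mathbb R^{\mathbb N\times\mathbb N}$ such that
$$\|\mu\|_M:=\Big(\sum_{i,j}(i+j)^{2M}\mu_{ij}^2\Big)^{1/2}<\infty\qquad\text{for all }M.$$
The norms $\sup_{i,j}(i+j)^M|\mu_{ij}|$ define the same topology. Denote the unit vectors by $y_{ij}$, and put
$$g_\pi:=2^{-l}\big(y_{ij}-y_{i+\theta,\,j+1-\theta}\big),\qquad\Gamma_M:=\sum_{\pi\in P}\|g_\pi\|_M.$$
Each $\Gamma_M$ is finite, since $\|g_\pi\|_M\le2^{1-l}(2l)^M$ and at most $2l^2$ elements of $P$ have a given entry $l$.

Define a linear form $\beta$ on $D$ by $\beta([\xi]):=\xi_2-\xi_1$. If $j<M$, or if $n<i<M$, then $a_{n,M}(\pi,1)$ and $a_{n,M}(\pi,2)$ are both at least $1$. Consequently,
$$|\beta(d_\pi)|\le2|d|_{n,M}\qquad\text{if }j<M\text{ or }n<i<M.\tag{6}$$
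For $n\in\mathbb N$ and $d\in F$, define coordinatewise
$$\Omega_nd:=\sum_{\pi:\ i>n}\beta(d_\pi)\,g_\pi\in\mathbb R^{\mathbb N\times\mathbb N}.$$
Only terms with $j\le j'$ contribute to the coordinate $(i',j')$. So the first case of (6) shows that each coordinate of $\Omega_n$ is given by an absolutely convergent series and is a continuous linear form on $F$. The second case of (6) shows that, for $d\in F_n$, the series
$$\Omega_nd-\Omega_{n+1}d=\sum_{\pi:\ i=n+1}\beta(d_\pi)\,g_\pi\tag{7}$$
converges absolutely in $Y$, and that $\|\Omega_nd-\Omega_{n+1}d\|_M\le2\Gamma_M|d|_{n,n+2}$.

The steps of our space are
$$E_n:=\{(\mu,d)\in\mathbb R^{\mathbb N\times\mathbb N}\times F_n:\ \mu+\Omega_nd\in Y\},$$
with the seminorms
$$\|(\mu,d)\|_{n,M}:=\big(\|\mu+\Omega_nd\|_M^2+|d|_{n,M}^2\big)^{1/2}.$$
The map $(\mu,d)\mapsto(\mu+\Omega_nd,d)$ is an isomorphism of $E_n$ onto $Y\times F_n$. Hence $E_n$ is a separable Fréchet space with Hilbertian seminorms, and the pairs with finitely supported $d$ are dense in it. By the estimate following (7), $E_n\subset E_{n+1}$ continuously. All coordinates of $\mu$ and $d$ are continuous on each $E_n$. Therefore
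$$E:=\operatorname{ind}E_n$$
is Hausdorff, so it is an (LF)-space.

We identify $\mu\in Y$ with $(\mu,0)\in E_1$. These are exactly the elements of $E$ whose second component vanishes.

**Lemma 4.2.** *The space $E$ is regular.*

**Proof.** Let $B\subset E$ be bounded. The projection $(\mu,d)\mapsto d$ is continuous from $E$ to $F$. By Lemma 4.1, the image of $B$ is bounded in some $F_{n_0}$. The pairs $(-\Omega_{n_0}d,d)$, for $(\mu,d)\in B$, then form a bounded subset of $E_{n_0}$. After subtracting them, we may assume that $B\subset Y$. It suffices to prove that $B$ is bounded in $Y$.

Suppose it is not. Then there are $M$, elements $\mu^k\in B$ and pairs $\tau_k=(i_k,j_k)$ with
$$(i_k+j_k)^M|\mu^k_{\tau_k}|\to\infty.$$
Passing to a subsequence, we may assume that $(i_k)$ is constant or tends to infinity. Let $m$ be its constant value in the first case, and let $m=1$ in the second. Put
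$$q(\mu,d):=\sup_k\,(i_k+j_k)^M\big|(\mu+\Omega_md)_{\tau_k}\big|.$$
For $n\ge m$, the difference $\Omega_md-\Omega_nd$ is supported by the pairs $(i,j)$ with $m<i\le n+1$. Only finitely many $k$ satisfy $m<i_k\le n+1$. Hence, on $E_n$, all but finitely many terms of the supremum are dominated by $\|(\mu,d)\|_{n,M}$, and each remaining term is continuous. Thus $q\in\operatorname{cs}(E)$. But $q(\mu^k,0)\to\infty$, which contradicts the boundedness of $B$. □

For $\pi\in P$ and $s=1,2,3$, let $d^{\pi,s}\in F_1$ have the class of the $s$th unit vector of $\mathbb R^3$ in position $\pi$, and zero elsewhere. Define elements of $E_1$ by
$$e_{\pi,1}:=(g_\pi,d^{\pi,1}),\qquad e_{\pi,2}:=(0,d^{\pi,2}),\qquad e_{\pi,3}:=(0,d^{\pi,3}).$$
Then
$$e_{\pi,1}+e_{\pi,2}+e_{\pi,3}=g_\pi.\tag{8}$$
For a finitely supported scalar family $\xi=(\xi_{\pi,s})$, write
$$e(\xi):=\sum_{\pi,s}\xi_{\pi,s}e_{\pi,s},\qquad\langle\xi\rangle_{n,M}:=\Big(\sum_{\pi,s}a_{n,M}(\pi,s)^2\xi_{\pi,s}^2\Big)^{1/2}.$$
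If $e(\xi)=(\mu,d)$, then $|d|_{n,M}\le\langle\xi\rangle_{n,M}$ and
$$\mu+\Omega_nd=\sum_{\pi:\ i\le n}\xi_{\pi,1}g_\pi+\sum_{\pi:\ i>n}\xi_{\pi,2}g_\pi.$$
When $M>n$, every coefficient on the right has weight $a_{n,M}\ge1$. It follows that
$$\|e(\xi)\|_{n,M}\le(1+\Gamma_M)\langle\xi\rangle_{n,M}\qquad\text{for }M>n.\tag{9}$$

Let $\mathcal A$ be the set of strictly increasing maps $\alpha:\mathbb N\to\mathbb N$ with $\alpha(n)>n$ for all $n$. For every $p\in\operatorname{cs}(E)$, there are $\alpha\in\mathcal A$ and constants $C_n$ such that
$$p\le C_n\|\cdot\|_{n,\alpha(n)}\quad\text{on }E_n,\qquad n\in\mathbb N.\tag{10}$$
Applying (2), (9) and (10) with $n=b$ and $M=\alpha(b)$, we obtain
$$p(e_{\pi,s})=0\qquad\text{whenever }I_s=[b,c]\text{ and }c\ge\alpha(b).\tag{11}$$

The filter in the next proof is the one underlying Arens' classical example [18] of a point which is not reached by sequences.

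**Lemma 4.3.** *The space $E$ is not complete.*

**Proof.** For $\alpha\in\mathcal A$, put
$$T_\alpha:=\{(i,j):\ i\ge\alpha(1),\ j\ge\alpha(i)\}.$$
These sets are nonempty, and $T_\alpha\cap T_{\alpha'}=T_{\max(\alpha,\alpha')}$. Hence the sets $\{y_{ij}:(i,j)\in T_\alpha\}$ generate a filter $\mathcal F$ on $E$.

Let $p\in\operatorname{cs}(E)$, and take $\alpha$ as in (10). Let $(i,j)\in T_\alpha$. For $\pi=(i,j,\alpha(j),\theta)$, the seminorm $p$ vanishes on all three vectors $e_{\pi,s}$, by (11). Using (8) for both values of $\theta$, we get
$$p(y_{ij}-y_{i,j+1})=p(y_{ij}-y_{i+1,j})=0.$$
Now take $(i,j),(i',j')\in T_\alpha$ with $i\le i'$, and put $J:=\max(j,j')$. The lattice path
$$(i,j)\longrightarrow(i,J)\longrightarrow(i',J)\longrightarrow(i',j')$$
stays in $T_\alpha$. Therefore $p(y_{ij}-y_{i'j'})=0$. This proves that $\mathcal F$ is a Cauchy filter.

Every coordinate tends to zero along $\mathcal F$, so the only possible limit of $\mathcal F$ is $0$. On the other hand, put
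$$\psi(\mu,d):=\sum_{i,j}(\mu+\Omega_nd)_{ij}\qquad\text{for }(\mu,d)\in E_n.$$
The coordinates of each $g_\pi$ add up to zero. By (7), the definition of $\psi$ does not depend on $n$. Thus $\psi$ is a continuous linear form on $E$. Since $\psi(y_{ij})=1$ for all $i$ and $j$, the filter $\mathcal F$ does not converge to $0$. □

**Lemma 4.4.** *The space $E$ is a Schwartz space.*

**Proof.** Let $p\in\operatorname{cs}(E)$, and take $\alpha$ and $C_n$ as in (10). It suffices to find an absolutely convex $p$-precompact 0-neighborhood $V_n$ in each $E_n$. Indeed, after scaling we have $p\le2^{-n}$ on $V_n$, and then $\sum_nV_n$ is a $p$-precompact 0-neighborhood in $E$.

Fix $n$, and put
$$N:=\alpha(n),\qquad M:=\max\{N+1,\ \alpha(\alpha(1))\},\qquad V_n:=\{z\in E_n:\|z\|_{n,M}<1\}.$$
By density, we need only consider those $z=(\mu,d)\in V_n$ for which $d$ is finitely supported. Choose a minimizing representative of each nonzero $d_\pi$. By (9), we can then write
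$$z=\eta+e(\xi),\qquad\eta\in Y,\quad\|\eta\|_M\le2+\Gamma_M,\quad\langle\xi\rangle_{n,M}\le1.$$
Since $M>N$, these vectors $\eta$ form a $\|\cdot\|_N$-precompact set, which is $p$-precompact by (10). It remains to prove that
$$A:=\{e(\xi):\ \langle\xi\rangle_{n,M}\le1\}$$
is $p$-precompact.

Fix $L\in\mathbb N$, and let
$$Z:=\{(\pi,s):\ a_{n,M}(\pi,s)<L\,a_{n,N}(\pi,s)\}.$$
We claim that
$$\sum_{(\pi,s)\in Z}p(e_{\pi,s})<\infty.\tag{12}$$
Let $(\pi,s)\in Z$ and $I_s=[b,c]$. There are two cases.

*Case 1.* Suppose that $c<M$. Then $a_{n,M}(\pi,s)=l^M\ge l\,a_{n,N}(\pi,s)$, so $l<L$. There are only finitely many such terms.

*Case 2.* Suppose that $c\ge M$. Since $a_{n,N}(\pi,s)\ne0$, we have $b>n$, and hence $s\ne1$. The two weights are $b^M$ and $b^N$, so $b<L$. By (11), we may discard the terms with $c\ge\alpha(b)$. The others satisfy
$$M\le c<\alpha(b)<\alpha(L).$$
For $s=3$ this bounds $l$, leaving finitely many terms. For $s=2$ it leaves finitely many pairs $(i,j)=(b,c)$. For each of them, $\alpha(i)>M\ge\alpha(\alpha(1))$, so $i>\alpha(1)$. If $l\ge\alpha(j)$, then (11) gives $p(e_{\pi,1})=p(e_{\pi,3})=0$, and (8) gives $p(e_{\pi,2})=p(g_\pi)$. As $\sum_\pi p(g_\pi)\le C_n\Gamma_N$, this proves (12).

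Now let $\langle\xi\rangle_{n,M}\le1$, and split $\xi=\xi'+\xi''$, where $\xi'$ is supported by $Z$ and $\xi''$ vanishes on $Z$. Then $\langle\xi''\rangle_{n,N}\le1/L$. By (9) and (10),
$$p(e(\xi''))\le C_n(1+\Gamma_N)/L.$$
On $Z$ we have $a_{n,M}\ge a_{n,N}\ge1$, so all entries of $\xi'$ lie in $[-1,1]$. By (12), the vectors $e(\xi')$ form a $p$-precompact set. Since $L$ is arbitrary, $A$ is $p$-precompact. □

**Proof of Theorem 1.3.** By Lemmas 4.3 and 4.4, $E$ is an incomplete Schwartz space. Each step is isomorphic to a closed subspace of a product of Hilbert spaces, so it is reflexive. By Lemma 4.2, every bounded subset of $E$ is relatively weakly compact in a step, and therefore in $E$. Thus $E$ is semi-reflexive, and in particular quasi-complete. Bounded subsets of a Schwartz space are precompact, so the bounded subsets of $E$ are relatively compact. Since $E$ is barrelled, it is a Montel space. □

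**Corollary 4.1.** *The space $E$ constructed above satisfies $\Delta(E)=\ell^\infty$. Its strong dual is a complete Montel space and a projective limit of a sequence of (LB)-spaces, but is not bornological.*

**Proof.** Lemma 4.4 gives $\ell^\infty\subset\Delta(E)$. The reverse inclusion follows from Theorem 1.4 and Lemmas 4.2 and 4.3.

The strong dual $E'_b$ is complete because $E$ is bornological, and it is a Montel space because $E$ is one. By regularity, it is the projective limit of the spaces $(E_n)'_b$. These are (LB)-spaces, being strong duals of reflexive Fréchet spaces. If $E'_b$ were bornological, its strong dual $E$ would be complete. □

By contrast, a reduced projective limit of a sequence of strong duals of Fréchet–Schwartz spaces is bornological as soon as it is barrelled; see [19, Section 3.3].

## 5. Ekeland's variational principle and completeness

We use the terms locally closed and locally lower semicontinuous as in [1, Section 2]. They are implied by closedness and lower semicontinuity, respectively.

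**Definition 5.1.** A locally convex space $X$ *satisfies Ekeland's principle* if the following holds. Let $S\subset X$ be locally closed, bounded and convex, with $0\in S$, and let $\gamma>0$. Let $f:X\to(-\infty,+\infty]$ be locally lower semicontinuous and bounded below, and let $f(x_0)<\infty$. Then there is $z\in X$ such that

(i) $f(z)+\gamma p_S(z-x_0)\le f(x_0)$;

(ii) $f(z)<f(x)+\gamma p_S(x-z)$ for all $x\ne z$.

**Lemma 5.1.** *A locally convex space satisfies Ekeland's principle if and only if it is locally complete.*

**Proof.** Sufficiency is [1, Corollary 3.2]. For necessity we follow Sullivan's argument [3]. Suppose that $B$ is a closed disc and that $(x_k)$ is a nonconvergent Cauchy sequence in $X_B$. Put $h(x):=\lim_kp_B(x-x_k)$, which is $+\infty$ outside $X_B$. Then $h>0$, $h(x_k)\to0$, and
$$h(x)=\sup_k\big(p_B(x-x_k)-h(x_k)\big).$$
Since $B$ is closed, $f:=2h$ is lower semicontinuous on $X$. For every $z\in X_B$,
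$$f(x_k)+p_B(x_k-z)\longrightarrow h(z)<f(z).$$
So no point of the domain of $f$ satisfies (ii) with $S=B$ and $\gamma=1$. □

**Theorem 5.1.** *Let $E$ be an (LF)-space such that $\Delta(E)$ contains an unbounded sequence, for instance a nuclear (LF)-space. Then the following are equivalent*:

(i) *$E$ satisfies Ekeland's principle*;

(ii) *$E$ is locally complete*;

(iii) *$E$ is sequentially complete*;

(iv) *$E$ is quasi-complete*;

(v) *$E$ is complete.*

*On the other hand, there is a Montel (LF)-space with diametral dimension $\ell^\infty$ which satisfies* (i)–(iv) *but not* (v).

**Proof.** The implications (v) $\Rightarrow$ (iv) $\Rightarrow$ (iii) $\Rightarrow$ (ii) hold in every locally convex space. Lemma 5.1 gives (i) $\Leftrightarrow$ (ii), and Theorem 1.4 gives (ii) $\Rightarrow$ (v). The last assertion follows from Theorem 1.3 and Corollary 4.1. □

**Remark 5.1.** The steps in Theorem 1.3 cannot be chosen to be Montel spaces, by Theorem 1.1. Nor can they be chosen to be Banach spaces, since quasi-complete (DF)-spaces are complete [13, Chapter 8].

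**Remark 5.2.** Theorems 1.3 and 1.4 also hold over the complex field. One replaces squares of scalars by squares of their moduli, and the exponent $r$ in the volume estimate of Lemma 2.1 by $2r$.
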